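# On Partial Optimal Transport: Revisiting the Quadtree and Accurate Sketches of Subpolynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much must be remembered about two histograms with $n$ bins in order to compute the cost of transporting one to the other, fully or partially, under the Euclidean distance. Even in the plane, known sketches either lose a factor that grows with $n$ or have polynomial size. We prove that in every fixed dimension, and for every fixed $\varepsilon>0$, a linear sketch of size
$$\exp\big(O(\log^{6/7}n\,\log\log n)\big)=n^{o(1)}$$
determines the optimal transport cost within a factor $1\pm\varepsilon$. The sketch can be maintained in one pass under insertions and deletions. For Partial Optimal Transport (POT), the same space suffices for all transported masses at once, with a relative error $\varepsilon$ in the discarded mass. Without such an error, linear space is necessary. The proof runs an accelerated gradient method for $o(\log n)$ steps and evaluates it by nested sampling.

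## Introduction

Optimal Transport (OT) compares two measures by the cheapest way of moving one onto the other. With the Euclidean ground cost it is known as the Earth Mover's Distance, a standard tool for comparing images (Rubner, Tomasi, and Guibas 2000). Partial Optimal Transport (POT) moves only a prescribed amount of mass (Caffarelli and McCann 2010), and so applies to unbalanced or contaminated data.

Much is known about the running time of these problems. Nguyen et al. (2024) compute a feasible POT plan of additive error $\varepsilon$ in $\widetilde O(n^2/\varepsilon)$ time. For polynomially bounded integer data, minimum-cost flow gives an exact plan in $n^{2+o(1)}$ time (van den Brand et al. 2023). These solvers store both marginals. When the data arrive as a stream or are held by different parties, the marginals themselves are the bottleneck.

Removing this bottleneck is a long-standing problem. A randomly shifted quadtree gives an $O(\log n)$ approximation in polylogarithmic space (Charikar 2002; Indyk and Thaper 2003; Indyk 2004), and Indyk asked whether a constant factor is possible in the plane. Embeddings into $\ell_1$ cannot achieve this (Naor and Schechtman 2007), and neither can sketches of constant size (Andoni, Krauthgamer, and Razenshteyn 2015). The closest earlier result is due to Andoni et al. (2009), who obtain a factor $O(1/\delta)$ with size $n^{\delta}$; see also Verbin and Zhang (2012). We know of no earlier constant-factor sketch of size $n^{o(1)}$.

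| Method | Dimension | Approximation | Size |
|---|---|---|---|
| Quadtree (Indyk 2004) | fixed | $O(\log n)$ | $\mathrm{polylog}\,n$ |
| Sum of norms (Andoni et al. 2009) | 2 | $O(1/\delta)$ | $n^{\delta}$ |
| Sampled gradient descent (**this paper**) | fixed | $1+\varepsilon$ | $n^{o(1)}$ |

*Table 1: Linear sketches for the Euclidean transport cost.*

This leads to our central question:

> *Can the cost of optimal or partial transport be recovered to any fixed accuracy from a summary of subpolynomial size?*

It can. Our contributions are the following.

- We show that POT with an exactly prescribed mass needs linear space. Once the discarded mass may be off by a factor $1+\varepsilon$, POT reduces to OT in one more dimension (Proposition 2 and Lemma 3).
- We replace the dual constraints by a smooth penalty of small total weight and precondition the resulting problem. An accelerated method then needs $O(\log^{5/7}n)$ steps, fewer than the quadtree has levels, and each step can be evaluated by sampling (Theorem 9).
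- We collect all the samples in one linear sketch. This gives a $1\pm\varepsilon$ approximation of OT with size $n^{o(1)}$ (**Theorem 11**, the main result) and the corresponding result for POT (Corollary 12).

## Preliminaries

### Notation

The dimension $d$ and accuracy $0<\varepsilon\le10^{-3}$ are fixed, and constants in $O(\cdot)$ may depend on both. The bins are the points of $\{0,\dots,\Delta-1\}^d$, and $n=\Delta^d$. We may assume that $\Delta$ is large. The Euclidean norm is $|\cdot|$.

For a signed measure $\mu$ of total mass zero, $W(\mu)$ is the least Euclidean cost of moving its positive part to its negative part. By Kantorovich–Rubinstein duality, it is the maximum of $\langle\varphi,\mu\rangle$ over 1-Lipschitz functions $\varphi$. In particular, $W$ is a norm, and the OT cost between balanced marginals $\mathbf r,\mathbf c$ is $W(\mathbf r-\mathbf c)$.

### Partial Optimal Transport

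For $\mathbf r,\mathbf c\in\mathbb R_+^n$ and $0\le s\le\min\{\|\mathbf r\|_1,\|\mathbf c\|_1\}$, let
$$\mathbf{POT}(s)=\min\Big\{\sum_{x,y}|x-y|X_{xy}:\ \mathbf X\ge0,\ \mathbf X\mathbf 1\le\mathbf r,\ \mathbf X^\top\mathbf 1\le\mathbf c,\ \mathbf 1^\top\mathbf X\mathbf 1=s\Big\}.$$
Set $\mathbf{POT}(s)=0$ for $s<0$. The *discarded mass* is $\omega(s)=(\|\mathbf r\|_1+\|\mathbf c\|_1)/2-s$.

**Definition 1 ($\varepsilon$-sketch).** An $\varepsilon$-sketch consists of a random integer matrix $\mathbf S$ with entries bounded by $n^{O(1)}$ and a decoder. The decoder sees $\mathbf S\mu$ and the random choices, which do not depend on $\mu$. For every $\mu$ of total mass zero, it returns a value in $(1\pm\varepsilon)W(\mu)$ with probability at least $0.9$. The *size* is the number of rows of $\mathbf S$.

## Revisiting the Quadtree for POT

We first identify the right guarantee for POT. Full proofs of all statements are in the Appendix.

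**Proposition 2 (Exact mass).** *A bounded-error one-pass algorithm that approximates $\mathbf{POT}(1)$ within any finite factor needs $\Omega(n)$ bits.*

**Lemma 3 (Reduction to OT).** *From $\|\mathbf r\|_1+\|\mathbf c\|_1$ and $O(\log^2n)$ many $(\varepsilon/8)$-sketches on a $(d+1)$-dimensional grid of side $O(\Delta)$, one can compute a function $\widehat V$ such that, with probability at least $0.9$,*
$$(1-\varepsilon)\,\mathbf{POT}\big(s-\varepsilon\,\omega(s)\big)\le\widehat V(s)\le\mathbf{POT}(s)\quad\text{for all feasible }s.\tag{1}$$

From now on fix $\mu\ne0$ of total mass zero, and write $W=W(\mu)$. Let $\ell$ be the least integer with $2^{\ell^7}\ge2\Delta$, and put
$$L=\ell^7=\Theta(\log n),\qquad T=\ell^6.$$
Translate the bins by a uniform vector in $\{0,\dots,2^{L-1}-1\}^d$, and consider the dyadic cubes inside the root $\Omega=[0,2^L)^d$.

A cube $Q$ of level $j(Q)$ has side $2^{j(Q)}$, centre $o(Q)$, parent $Q^+$ and level-$i$ ancestor $Q^{(i)}$, where $Q^{(i)}=\Omega$ for $i\ge L$. Cubes of level 0 are *leaves*, and we identify each bin with its leaf. For bins $x,y$,
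$$\Pr[x^{(i)}\ne y^{(i)}]\le\sqrt d\,|x-y|\,2^{-i}.\tag{2}$$

The classical estimate is the $\ell_1$ norm of the coefficients $a(Q)=2^{j(Q)}\mu(Q)$. To avoid its logarithmic loss, we add horizontal edges to the tree. Put $\lambda=\sqrt d/\varepsilon$ and $R=2\lambda/\varepsilon$. The graph $G$ has the cubes as vertices and two kinds of edges:

- A *vertical* edge of length $\lambda2^{j(Q)}$ joins $Q$ to $Q^+$.
- A *horizontal* edge of length $|o(P)-o(Q)|$ joins distinct level-$j$ cubes $P,Q$ whenever $|o(P)-o(Q)|\le R2^j$ and $P^{(j+\ell)}=Q^{(j+\ell)}$.

Degrees are $O(1)$. Let $d_G$ be the path metric and $\|\cdot\|_G$ its transport norm. An *arch* is a path that climbs, uses at most one horizontal edge, and descends.

**Lemma 4 (Guarantees for $G$).** *Any two cubes $P,Q$ are joined by an arch of length at most $(1+6\varepsilon)d_G(P,Q)$. Moreover, $\|\mu\|_G\ge W$ and $\mathbb E\|\mu\|_G\le(1+7\varepsilon)W$.*

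Next we bound the cost of collapsing the mass in a cube. Let $\mu_Q^i=\sum_{P\subseteq Q,\,j(P)=i}\mu(P)\delta_P$. Let $j^-$ be the largest multiple of $T$ smaller than $j$, with $0^-=0$. For $Q$ of level $j$, define
$$N(Q)=\|\mu_Q^0-\mu(Q)\delta_Q\|_G+\lambda|a(Q)|,\qquad h(Q)=\|\mu_Q^{j^-}-\mu(Q)\delta_Q\|_G+\lambda|a(Q)|.$$
Thus $N(Q)$ bounds the cost of moving all the signed mass in $Q$ to $Q^+$, while $h(Q)$ looks at most $T$ levels down. Put $m(Q)=h(Q)$ if $T$ divides $j$, and $m(Q)=h(Q)/T$ otherwise. Finally, let $\Lambda(Q)=\sum_{P\subseteq Q}m(P)$.

**Lemma 5 (Local costs).** *We have $N(Q)\le h(Q)+\Lambda(Q)$ for all $Q$, and $\mathbb E\Lambda(\Omega)=O(\ell)W$.*

## Weighting Algorithm

Algorithm 1 defines a sampling measure $p$ on the leaves and penalty weights $w$. Its numbers are rounded at random, so that they can later be recovered exactly from noisy data. To *round $y$ at mesh $\gamma$*, draw a fresh uniform $\theta\in[0,1)$ and take the least point of $\gamma(\mathbb Z+\theta)$ that is at least $y+\gamma$. The result lies in $[y+\gamma,y+2\gamma]$.

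**Algorithm 1: Weights**

1. Draw independent standard exponentials $\mathsf e_i(P)$ for all cubes $P$ and $i\le L^4$. Set
$$\Lambda'(Q)=\Big(1+\frac1{2L}\Big)\ln2\cdot\operatorname*{median}_{i}\ \max_{P\subseteq Q}\frac{m(P)}{\mathsf e_i(P)}.$$
2. For a uniform $\theta$, let $p(\Omega)$ be the least element of $2^{\mathbb Z+\theta}$ that is at least $\Lambda'(\Omega)$.
3. From the top down, put $\gamma(Q)=p(Q^+)/L^2$, with $\gamma(\Omega)=p(\Omega)/L^2$. Round $\Lambda'(Q),h(Q),a(Q)$ at mesh $\gamma(Q)$ to get $\tilde\Lambda(Q),\tilde h(Q),\tilde a(Q)$. Divide $p(Q^+)$ among the children of $Q^+$ in proportion to $\tilde\Lambda$.
4. Set $w(Q)=\tilde h(Q)+3p(Q)$.

**Lemma 6 (Guarantees for Weights).** *With probability at least $0.99$, we have $\Lambda(\Omega)\le p(\Omega)\le4\Lambda(\Omega)$ and, for all $Q$,*
$$w(Q)\ge\max\{N(Q),|\tilde a(Q)|,p(Q)\},\qquad \sum_{P\subseteq Q}w(P)=O(L)\,p(Q).$$
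*On the same event, $p(Q)\ge p(Q^+)/(3L^2)$ for all $Q\neq\Omega$.*

By Markov's inequality, with probability at least $0.97$ the conclusions of Lemma 6 hold together with
$$\|\mu\|_G\le(1+700\varepsilon)W,\qquad p(\Omega)=O(\ell)W.\tag{3}$$
Lemmas 7, 8, 10 and Theorem 9 are stated on this event.

## Sampled Accelerated Gradient Descent

### Dual Formulation and Algorithmic Design

For a function $u$ on the cubes, let $\nabla_eu$ be its difference along the edge $e$ divided by the length of $e$. Vertical differences are taken as child minus parent. Let $\psi$ be the even function that vanishes on $[-1,1]$ and satisfies $\psi'(y)=\min\{y-1,1\}$ for $y\ge1$. Choose a constant $\kappa\ge1$ with $\kappa\psi(y)\ge12y$ for all $y\ge1+\varepsilon$. The penalized dual objective is
$$F(u)=\lambda\sum_{Q\ne\Omega}\tilde a(Q)\nabla_{QQ^+}u-\kappa\sum_Qw(Q)\sum_{e\ni Q}\psi(\nabla_eu).$$
With $a$ in place of $\tilde a$, the first term equals $\langle u,\mu\rangle$. Let $\varphi$ be a 1-Lipschitz function on $\mathbb R^d$ with $\sum_x\mu(x)\varphi(o(x))=W$ and $\varphi(o(\Omega))=0$. Put $u^*(Q)=\varphi(o(Q))$.

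**Lemma 7 (Penalization).** *Every $u$ satisfies $F(u)\le(1+800\varepsilon)W$, and $F(u^*)\ge(1-\varepsilon)W$.*

We now write $F$ as a sum over leaves. Let $\mathcal H$ consist of the functions $\xi$ that assign to each leaf $x$ a vector indexed by the $O(L)$ pairs $(Q,e)$ with $Q\supseteq x$ and $e\ni Q$. Its norm is $\|\xi\|^2=\sum_xp(x)|\xi(x)|^2$. With $\rho_Q=w(Q)/p(Q)=O(L)$, define
$$(Ju)(x)_{Q,e}=\sqrt{\rho_Q}\,\nabla_eu,\qquad
\phi_x(\xi)=\kappa\sum_{(Q,e)}\rho_Q\,\psi\Big(\frac{\xi_{Q,e}}{\sqrt{\rho_Q}}\Big)-\lambda\sum_{x\subseteq Q\ne\Omega}\frac{\tilde a(Q)\,\xi_{Q,QQ^+}}{p(Q)\sqrt{\rho_Q}}.$$
Then $-F(u)=\Phi(Ju)$, where $\Phi(\xi)=\sum_xp(x)\phi_x(\xi(x))$. Each $\phi_x$ is convex, vanishes at 0, and has a $\kappa$-Lipschitz gradient. By Lemma 6 its partial derivatives are $O(\sqrt L)$, so
$$|\nabla\phi_x|=O(L)\quad\text{everywhere}.\tag{4}$$

Call a cube $Q$ *near* a leaf $x$ if $x\subseteq Q^{(j(Q)+2T)}$. Each leaf has $2^{O(T)}$ near cubes. Ancestors and siblings of near cubes are near.

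**Lemma 8 (Preconditioner).** *There are a Euclidean space $\mathcal Z$ and a linear map $A:\mathcal Z\to\operatorname{range}J$ with the following properties. Write $M=AA^*$ as $(M\eta)(x)=\sum_yp(y)K(x,y)\eta(y)$.*

1. *$\|A\|\le1$.*
2. *$Ju^*=Az^*$ for some $z^*$ with $\|z^*\|^2=O(\ell^{10})W$.*
3. *For every cube $C$, the block of $M$ from the leaves in $C$ to those outside $C$ has rank $2^{O(\ell)}$.*
4. *The matrix $K(x,y)$ is determined by $p$ and $w$ on the cubes near $x$ or $y$.*

Property 2 makes $O(\ell^5)$ accelerated steps sufficient. Property 3 lets us apply $M$ by sampling, as follows.

A *cell* is a cube whose level is a multiple of $\ell$. The cells form a tree of depth $\ell^6$ and branching $2^{d\ell}$. The *side cells* of a leaf $x$ are the maximal cells not containing $x$. There are $2^{O(\ell)}$ of them, and they partition the other leaves.

A *thread* $\pi$ assigns an independent standard exponential $\mathsf e_\pi(C)$ to every cell. From a cell $C$, it repeatedly moves to the child cell $C'$ that maximizes $p(C')/\mathsf e_\pi(C')$. The final leaf $\pi(C)$ has law $p(\cdot)/p(C)$ on $C$. Take independent sets $\Pi_0,\dots,\Pi_t$ of $q$ threads each, and define
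$$(\widehat M_k\eta)(x)=p(x)K(x,x)\eta(x)+\frac1q\sum_{\pi\in\Pi_k}\ \sum_{C\text{ side cell of }x}p(C)\,K(x,\pi(C))\,\eta(\pi(C)).$$

**Algorithm 2: Sampled accelerated gradient descent**

1. Set $\hat v_0=\hat z_0=0\in\mathcal H$.
2. For $k=1,\dots,t$, with $\beta_k=2/(k+1)$, define
$$\hat y_k=(1-\beta_k)\hat z_{k-1}+\beta_k\hat v_{k-1},\qquad \eta_k(x)=\nabla\phi_x(\hat y_k(x)),$$
$$\hat v_k=\hat v_{k-1}-\frac k{2\kappa}\widehat M_k\eta_k,\qquad \hat z_k=(1-\beta_k)\hat z_{k-1}+\beta_k\hat v_k.$$
3. Return the average of $-p(\Omega)\phi_x(\hat z_t(x))$ over $x=\pi(\Omega)$, $\pi\in\Pi_0$.

The iterates are evaluated recursively, only at the leaves where step 3 needs them.

### Computational Complexity

Let $X_0=\{\pi(\Omega):\pi\in\Pi_0\}$. Obtain $X_{k+1}$ from $X_k$ by adding $\pi(C)$ for all threads $\pi$ and all side cells $C$ of leaves in $X_k$. Call a cube *requested* if it is near a leaf of $X_t$.

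**Theorem 9 (Complexity of Algorithm 2).** *For suitable $t=O(\ell^5)$ and $q=2^{O(\ell)}$, Algorithm 2 returns a value in $(1\pm1000\varepsilon)W$ with probability at least $0.98$. It uses the rounded numbers of Algorithm 1 only on requested cubes, of which there are $2^{O(\ell^6)}$.*

## One-Pass Sketch

### Setup

The requested cubes depend on $\mu$, whereas a sketch must be chosen in advance. We therefore multiply each coefficient $a(Q)$ by a random number $Z(Q)$ that does not depend on $\mu$. We build it from the exponentials that steer the threads, so it is large on the cubes that end up being requested.

### Algorithmic Development

An *address* is a word $\alpha$ of length $\ell^6$ whose letters are threads or the symbol $*$. It must contain at most $t$ stars and be constant on every star-free interval. Write $\iota(y)=\min\{1/y,2^{c_0L}\}$ for a large constant $c_0$. If $\Omega=C_0\supset\dots\supset C_k=C$ is the path to a cell $C$, let
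$$Z_\alpha(C)=\prod_{1\le i\le k,\ \alpha_i\ne*}\iota(\mathsf e_{\alpha_i}(C_i)).$$
For a cube $Q$, put $Z(Q)=\lceil Z_1(Q)Z_2(Q)\rceil$, where
$$Z_1(Q)=\sum_\alpha\sum_{\text{cells }C\supseteq Q}Z_\alpha(C),\qquad Z_2(Q)=1+\sum_{i\le L^4}\sum_{P\supseteq Q}\iota(\mathsf e_i(P)).$$
Neither factor decreases when we pass from a cube to a subcube.

**Lemma 10 (Multipliers).** *There is a number $D=2^{O(\ell^6\log\ell)}$ such that, unconditionally, $\mathbb EZ(Q)\le D$ for all $Q$. With probability at least $0.99$, the cap in $\iota$ is never active and every requested cube satisfies $Z_1(Q)\,p(Q)\ge p(\Omega)/D$.*

The sketch is a standard hash table for the vector $(Z(Q)a(Q))_Q$, which is linear in $\mu$.

### Space Complexities

**Theorem 11 (Main theorem).** *For every fixed $d$ and $\varepsilon$, the Euclidean transport norm on a $d$-dimensional grid with $n$ bins has an $\varepsilon$-sketch of size $\exp(O(\log^{6/7}n\,\log\log n))$.*

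*Proof sketch.* **Step 1:** Hashing recovers each $a(Q)$ with error inversely proportional to $Z(Q)$. **Step 2:** By Lemma 10, the errors on requested cubes are far below the mesh of Algorithm 1. **Step 3:** Random rounding removes these errors, so the decoder reproduces the output of Algorithm 2 exactly.

Lemma 3 now gives the result for partial transport.

**Corollary 12 (Sketching POT).** *In every fixed dimension, a linear sketch of $(\mathbf r,\mathbf c)$ of size $\exp(O(\log^{6/7}n\,\log\log n))$ yields a function satisfying (1) with probability at least $0.9$.*

**Remark 13.** For integer masses bounded by $U$, each counter takes $O(\log(nU))$ bits. Since there are at most $(U+1)^{2n}$ inputs, Newman's (1991) argument reduces the randomness to $O(\log(nU))$ bits, non-uniformly. Both results therefore give one-pass algorithms, with insertions and deletions, that keep $n^{o(1)}\log(2U)$ bits. Decoding takes place after the stream, and its resources are not counted.

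## Conclusion

Optimal and partial transport costs in fixed dimension can be estimated to any fixed accuracy from linear sketches of subpolynomial size. We do not reach polylogarithmic size, which is the strongest form of Indyk's question. The constants make the result theoretical, so we report no experiments. The argument uses that the ground cost is a metric and does not cover squared distances.

# Appendix

## Additional Related Literature

Andoni et al. (2014) obtain a $1+\varepsilon$ approximation in small space when the stream may be sorted, which is a stronger model than ours. Sherman (2017) and Khesin, Nikolov, and Paramonov (2019) apply preconditioned gradient methods to geometric transport, with the whole input in memory.

Several of our tools are borrowed. Cutting a geometric graph along a shifted quadtree goes back to Arora (1998). Lemma 5 localizes the decomposition of Indyk (2007), which also underlies Andoni et al. (2009). Lemma 7 is a form of Lipschitz truncation (Acerbi and Fusco 1984). Lemma 8 combines multilevel preconditioning (Yserentant 1986; Bramble, Pasciak, and Xu 1990) with the low-rank blocks of hierarchical matrices (Hackbusch 1999).

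The accelerated iteration is standard (Nesterov 2005; Tseng 2008). Goldberg and Chen (2018) use shallow nested simulation for long-horizon optimal stopping. Our multipliers are a correlated form of precision sampling (Andoni, Krauthgamer, and Onak 2011), and Chen et al. (2022) use a recursive form of it on quadtrees.

## Revisiting the Quadtree for POT

### Proof of Proposition 2

If $\mathbf r,\mathbf c$ are indicators of nonempty sets, then $\mathbf{POT}(1)=0$ exactly when the sets meet. Deciding this requires $\Omega(n)$ bits of communication (Kalyanasundaram and Schnitger 1992). ∎

### Proof of Lemma 3

For $\tau\ge0$, let $\Psi(\tau)=\min_s\{\mathbf{POT}(s)+\tau\omega(s)\}$, where $s\geq 0$ ranges over feasible masses. This function is concave and $\Psi(0)=0$.

In $\mathbb R^{d+1}$, place $\mathbf r-\mathbf c$ at height 0 and $\mathbf c-\mathbf r$ at height $\tau$. The transport norm of this measure is $2\Psi(\tau)$. For the upper bound, use a partial plan at height 0 and its transpose at height $\tau$, and move the rest vertically. Conversely, any plan restricts at the two heights to partial plans of some masses $s_1,s_2$. The remaining mass $\omega(s_1)+\omega(s_2)$ travels at least $\tau$.

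Put $\eta=\varepsilon/4$, $k=\lceil2/\eta\rceil$ and $\tau_i=\lfloor k(1+\eta/2)^i\rfloor/k$. Then $O(\log n)$ indices suffice for every $\tau\in[1,\sqrt d\Delta]$ to have some $\tau_i\in[(1-\eta)\tau,\tau]$. After scaling coordinates by $k$, medians of $O(\log n)$ sketches give, with probability at least $0.9$, numbers $\widehat\Psi_i\in[(1-\eta)\Psi(\tau_i),\Psi(\tau_i)]$ for all $i$. Define
$$\widehat V(s)=\max\{0,\ \max_i(\widehat\Psi_i-\tau_i\omega(s))\}.$$
The upper bound in (1) follows from the definition of $\Psi$.

For the lower bound, let $s'=s-\varepsilon\omega(s)$ and assume $\mathbf{POT}(s')>0$. Let $\tau$ be the left derivative of the convex function $\mathbf{POT}$ at $s'$. Additional mass can always be moved at cost $\sqrt d\Delta$ per unit, so $\tau\le\sqrt d\Delta$. With $s_0=\sum_x\min\{r_x,c_x\}$, we have $\mathbf{POT}(s_0)=0$ and $\mathbf{POT}(s')\ge s'-s_0>0$, so $\tau\ge1$.

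Since $\tau$ is a subgradient, $\Psi(\tau)=\mathbf{POT}(s')+(1+\varepsilon)\tau\omega(s)$. Take $\tau_i\in[(1-\eta)\tau,\tau]$. By concavity,
$$\widehat V(s)\ge(1-\eta)^2\Psi(\tau)-\tau\omega(s)\ge(1-\varepsilon)\mathbf{POT}(s'),$$
because $(1-\eta)^2(1+\varepsilon)\ge1$. ∎

### Proof of Lemma 4

A vertical edge moves the centre by $\varepsilon/2$ times its length. Hence $d_G$ dominates the distance between centres, and $\|\mu\|_G\ge W$.

Take a shortest path from $P$ to $Q$, of length $b=b_v+b_h$, split into vertical and horizontal parts. If its highest level is $i$, all its vertices have the same ancestor at level $i+\ell$. Let $k\ge i$ be the least level with $\lambda2^k\ge\varepsilon b$, or $k=L$ if there is none.

Climbing from both ends to level $k$ costs at most $b_v+4\varepsilon b$. The centres of $P^{(k)}$ and $Q^{(k)}$ are at distance at most $b_h+2\varepsilon b\le2b$. Either $k=L$, or $2b\le R2^k$. So these cubes are equal or adjacent, and the resulting arch has length at most $(1+6\varepsilon)b$.

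Now let $x,y$ be bins at distance $b$. Let $k_0\ge0$ be least with $\lambda2^{k_0}\ge\varepsilon b$, and let $k\ge k_0$ be least with $x^{(k+\ell)}=y^{(k+\ell)}$. The centres of $x^{(k)},y^{(k)}$ are within $b+\sqrt d(2^k-1)\le R2^k$. Thus
$$d_G(x,y)\le b+3\lambda(2^k-1).$$
We have $\lambda(2^{k_0}-1)\le2\varepsilon b$. By (2), $\mathbb E[2^k\mathbf 1_{k>k_0}]\le2\sqrt d\,L2^{-\ell}b$. For large $\ell$, it follows that
$$\mathbb E\,d_G(x,y)\le(1+7\varepsilon)|x-y|.\tag{5}$$
Summing over an optimal plan finishes the proof. ∎

### Proof of Lemma 5

On leaves, $N=h$. For $Q$ of level $j\ge1$, the triangle inequality gives
$$N(Q)\le h(Q)+\sum_{P\subseteq Q,\ j(P)=j^-}N(P).$$
Iterating only visits levels divisible by $T$, where $h=m$. Hence $N(Q)\le h(Q)+\Lambda(Q)$.

We claim that $\mathbb E\sum_{j(Q)=j}h(Q)=O(W)$ for each $j$. Since $h(Q)$ is a seminorm in $\mu$, it suffices to treat $\mu=\delta_x-\delta_y$ and sum over an optimal plan.

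If $x^{(j)}\ne y^{(j)}$, the sum is at most $4\lambda2^j$. Otherwise, with $i=j^-$, it equals
$$d_G(x^{(i)},y^{(i)})\le d_G(x,y)+2\lambda2^i\,\mathbf 1[x^{(i)}\ne y^{(i)}].$$
By (2) and (5), both cases contribute $O(|x-y|)$ in expectation. There are $\ell+1$ levels divisible by $T$, and the others have weight $1/T$. Therefore $\mathbb E\Lambda(\Omega)=O(\ell+L/T)W=O(\ell)W$. ∎

## Weighting Algorithm

### Proof of Lemma 6

Each maximum in step 1 is distributed as $\Lambda(Q)$ divided by a standard exponential. Its median is $\Lambda(Q)/\ln2$. By Hoeffding's inequality,
$$\Lambda(Q)\le\Lambda'(Q)\le(1+1/L)\Lambda(Q)$$
fails with probability $e^{-\Omega(L^2)}$. There are $2^{O(L)}$ cubes, so it holds for all of them with probability at least $0.99$. This gives the bounds on $p(\Omega)$.

For $Q\ne\Omega$, put $b(Q)=\tilde\Lambda(Q)/p(Q)$. Since $\Lambda$ is superadditive,
$$\frac{\Lambda(Q)}{p(Q)}\le b(Q)=\frac{\sum_{P^+=Q^+}\tilde\Lambda(P)}{p(Q^+)}\le\Big(1+\frac1L\Big)\frac{\Lambda(Q^+)}{p(Q^+)}+\frac{2^{d+1}}{L^2}.$$
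Iterating from the root gives $b(Q)\le e(1+2^{d+1}/L)\le3$. Consequently $\Lambda(Q)\le3p(Q)$ and $\gamma(Q)\le3p(Q)$. The latter is the lower bound on $p(Q)$.

Lemma 5 now gives $w\ge N$. Since $|a|\le h$, we also have $|\tilde a|\le\tilde h+\gamma\le w$. Finally, $w\le h+9p$, so
$$\sum_{P\subseteq Q}w(P)\le T\Lambda(Q)+9(L+1)p(Q)=O(L)p(Q).\qquad∎$$

## Sampled Accelerated Gradient Descent

### Proof of Lemma 7

Fix $u$. Let $\sigma(Q)=\max_{e\ni Q}|\nabla_eu|$ and $\theta_i=2^i(1+\varepsilon)$. Put
$$D_i=\sum_{\sigma(Q)>\theta_i}w(Q),\qquad Y=\sum_{\sigma(Q)>\theta_0}\sigma(Q)w(Q).$$
Summing a geometric series gives $\sum_{i\ge0}\theta_iD_i\le2Y$.

Call a cube *$i$-good* if it and all its ancestors have $\sigma\le\theta_i$. An arch between $i$-good cubes visits only $i$-good cubes. By Lemma 4, $u$ is therefore $(1+6\varepsilon)\theta_i$-Lipschitz on them with respect to $d_G$.

Obtain $\mu_i$ from $\mu$ by moving the mass of each maximal cube with $\sigma>\theta_i$ to its parent. If the root is such a cube, set $\mu_i=0$. Then $\mu_i$ has total mass zero, is supported on $i$-good cubes, and equals $\mu$ for large $i$. Since $w\ge N$, we have $\|\mu-\mu_i\|_G\le D_i$. Hence
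$$\begin{aligned}
\langle u,\mu\rangle&=\langle u,\mu_0\rangle+\sum_{i\ge0}\langle u,\mu_{i+1}-\mu_i\rangle\\
&\le(1+6\varepsilon)\Big[\theta_0(\|\mu\|_G+D_0)+\sum_{i\ge0}2\theta_{i+1}D_i\Big]\\
&\le(1+8\varepsilon)\|\mu\|_G+11Y.
\end{aligned}$$

It remains to account for rounding. We have $|\tilde a(Q)-a(Q)|\le2p(Q^+)/L^2$. Charging each vertical edge to its upper end, the linear term changes by at most
$$O(L^{-2})\sum_Qp(Q)\sigma(Q)\le O(p(\Omega)/L)+O(L^{-2})Y\le\varepsilon W+Y.$$
The penalty is at least $12Y$, so (3) gives the upper bound. For $u^*$, all slopes are at most 1. Thus $Y$ and the penalty vanish, and $F(u^*)\ge W-\varepsilon W$. ∎

### Proof of Lemma 8

**Step 1: Construction.** Fix $b\in\{0,\dots,\ell-1\}$, and write $j_0=bT$ and $j_1=j_0+T$. An element $z$ of the space $\mathcal Z_b$ consists of:

- a number $z(Q)$ for each cube with $j_0\le j(Q)<j_1$;
- if $b\ge1$, for each cube $P$ of level $j_0+\ell$, a continuous function $f_P$ on its closure that is multilinear on each level-$j_0$ subcube.

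The coordinates of $f_P$ are its $(2^\ell+1)^d$ nodal values. Different cubes $P$ share no coordinates.

Extend $z$ to a function $E_bz$ on all cubes. It is 0 at levels at least $j_1$, and $z(Q)$ at levels in $[j_0,j_1)$. At lower levels it is $f_P(o(Q))$, where $P\supseteq Q$.

For $Q\subseteq P$ of level $j_0$, consider the level-$j_0$ subcubes of $P$ within distance $R2^{j_0}$ of $Q$. Let $\Gamma_Q(z)$ be the sum of the squared slopes of $f_P$ along the $O(1)$ sides of these subcubes. For a large constant $c_1$, set
$$S_b(z)=\sum_{j(Q)\ge j_0-1}w(Q)\sum_{e\ni Q}(\nabla_eE_bz)^2+c_1L\sum_{j(Q)=j_0}p(Q)\Gamma_Q(z),$$
omitting the second sum when $b=0$.

This form is positive definite. If it vanishes, the second sum makes each $f_P$ constant, and the vertical edges in the first force all values to be zero. Let $\mathcal Z=\bigoplus_b\mathcal Z_b$, with $\|z\|^2=\sum_bS_b(z_b)$, and define
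$$Az=\ell^{-1/2}\sum_bJE_bz_b.$$

**Step 2: Norm.** We have $\|Ju\|^2=\sum_Qw(Q)\sum_{e\ni Q}(\nabla_eu)^2$. Consider an edge $e$ at a cube of level at most $j_0-2$, and let $Q$ be the level-$j_0$ ancestor of that cube. The segment joining the two centres lies in one $P$, stays within $R2^{j_0}$ of $Q$, and is no longer than $e$.

Each partial derivative of a multilinear function is an average of its slopes along parallel sides. So $(\nabla_eE_bz)^2\le\Gamma_Q(z)$. Lemma 6 then gives $\|JE_bz\|^2\le S_b(z)$ for large $c_1$. Cauchy–Schwarz over $b$ yields $\|A\|\le1$.

**Step 3: Representation of $u^*$.** For $1\le b<\ell$, let $\varphi_b$ be the multilinear interpolant of $\varphi$ on the grid $2^{bT}\mathbb Z^d$. Let $\varphi_\ell=0$. Each $\varphi_b$ is $\sqrt d$-Lipschitz, and $|\varphi-\varphi_b|=O(2^{bT})$ on $\Omega$.

Define $z_b$ by $z_b(Q)=(\varphi-\varphi_{b+1})(o(Q))$ and $f_P=\varphi_b-\varphi_{b+1}$. The sum $\sum_bE_bz_b$ telescopes to $u^*$.

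All slopes of $E_bz_b$ are $O(1)$. Indeed, the defining formula changes only on the vertical edges just below levels $j_0$ and $j_1$, where it jumps by $O(2^{j_0})$ and $O(2^{j_1})$. Also $\Gamma_Q(z_b)=O(1)$. Therefore $S_b(z_b)=O(L)p(\Omega)=O(\ell^8)W$. The vector $z^*=\sqrt\ell\,(z_b)_b$ has property 2.

**Step 4: Rank.** Fix $b$ and a cube $C$ of level $k$. Call the following coordinates *interior*: the numbers $z(Q)$ with $Q\subseteq C$ and $j(Q)\le k-\ell$, and the nodal values of $f_P$ with $P\subseteq C$.

By the rule for horizontal edges, interior coordinates affect only edges with both ends inside $C$. Hence they do not affect $(JE_bz)(x)$ for $x$ outside $C$.

Call a non-interior coordinate a *boundary* coordinate if it affects $(JE_bz)(x)$ for some $x$ in $C$, or shares a term of $S_b$ with an interior coordinate. Every boundary coordinate is of one of two kinds:

- a nodal value of the single $f_P$ with $P\supsetneq C$, if there is one;
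- a number $z(Q)$, where $Q$ equals or is adjacent to an ancestor of $C$ or a subcube of $C$ of level greater than $k-\ell$.

There are thus $O(2^{d\ell}+L)=2^{O(\ell)}$ boundary coordinates.

Let $\eta$ be supported in $C$. The contribution of $b$ to $M\eta$ is $\ell^{-1}JE_bz$, where $z$ solves the linear system with matrix $S_b$ and right-hand side $\langle\eta,JE_b\,\cdot\,\rangle$. This right-hand side is supported on interior and boundary coordinates.

Eliminate the interior coordinates. The resulting Schur complement system has a right-hand side supported on the boundary. Hence the non-interior part of $z$, which determines the values outside $C$, lies in a fixed space of dimension $2^{O(\ell)}$. Summing over $b$ proves property 3.

**Step 5: Locality.** Let $B_b(x)$ be the matrix of $z\mapsto(JE_bz)(x)$. Then
$$K(x,y)=\ell^{-1}\sum_bB_b(x)S_b^{-1}B_b(y)^\top.$$
The matrix $S_b$ is block diagonal, with one block for each cube of level $\min\{j_1+\ell,L\}$. Only the block containing $x$ meets $B_b(x)$. That block uses $p$ and $w$ at levels $j_0-1,\dots,j_1$ inside $x^{(j_1+\ell)}$, and these cubes are near $x$. The matrices $B_b(x)$ and $B_b(y)$ use only ancestors of $x$ and $y$. ∎

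### Proof of Theorem 9

**Step 1: Sampling error.** The function $\eta_k$ is independent of $\Pi_k$. Given $\eta_k$, the estimate $(\widehat M_k\eta_k)(x)$ is unbiased. Its terms are independent, because the side cells of $x$ are disjoint. By (4),
$$\mathbb E\|(\widehat M_k-M)\eta_k\|^2\le\frac{O(L^2)}q\sum_{\text{cells }C}p(C)\sum_{x\not\subseteq C}\ \sum_{y\subseteq C}p(x)p(y)\|K(x,y)\|_F^2.$$
The inner double sum is the squared Hilbert–Schmidt norm of the block in Lemma 8(3). As $\|M\|\le1$, it is at most the rank, which is $2^{O(\ell)}$. Also $\sum_Cp(C)\le(L+1)p(\Omega)$.

So for any constant $c_2$, some $q=2^{O(\ell)}$ ensures, with probability at least $0.99$,
$$\zeta:=t\sum_{k\le t}\|(\widehat M_k-M)\eta_k\|\le L^{-c_2}\sqrt W.$$

**Step 2: Convergence.** Put $f(z)=\Phi(Az)$, a convex function with $\kappa$-Lipschitz gradient. Define $y_k,v_k,z_k\in\mathcal Z$ by the recurrences of Algorithm 2, with $g_k=A^*\eta_k$ in place of $\widehat M_k\eta_k$. Here $\eta_k$ is the function used by the actual algorithm.

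Then $Ay_k,Av_k,Az_k$ are within $\zeta$ of $\hat y_k,\hat v_k,\hat z_k$. In particular, $\|g_k-\nabla f(y_k)\|\le\kappa\zeta$. By (3) and (4), all iterates have norm at most $L^{O(1)}\sqrt W$, with an exponent independent of $c_2$.

Let $b_k=k/(2\kappa)$ and $B_k=\sum_{i\le k}b_i$. Then $\beta_k=b_k/B_k$ and $\kappa b_k^2\le B_k$. Smoothness followed by convexity gives
$$B_kf(z_k)\le B_{k-1}f(z_{k-1})+b_kf(z^*)+b_k\langle\nabla f(y_k),v_k-z^*\rangle+\tfrac12\|v_k-v_{k-1}\|^2.$$
Since $v_k=v_{k-1}-b_kg_k$,
$$b_k\langle g_k,v_k-z^*\rangle+\tfrac12\|v_k-v_{k-1}\|^2=\tfrac12\|v_{k-1}-z^*\|^2-\tfrac12\|v_k-z^*\|^2.$$
Summing over $k$ yields
$$f(z_t)\le f(z^*)+\frac{2\kappa\|z^*\|^2}{t^2}+\kappa\zeta\max_k\|v_k-z^*\|.$$
For a suitable $t=O(\ell^5)$ and large $c_2$, the last two terms total at most $\varepsilon W$. Since $Az_t$ lies in the range of $J$, Lemma 7 gives
$$(1-2\varepsilon)W\le-f(z_t)\le(1+800\varepsilon)W.$$

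By (4), $|\Phi(\hat z_t)-f(z_t)|\le O(L)\sqrt{p(\Omega)}\,\zeta\le\varepsilon W$. Given $\hat z_t$, the output has mean $-\Phi(\hat z_t)$ and variance at most
$$O(L^2)\,p(\Omega)\|\hat z_t\|^2/q\le L^{O(1)}W^2/q.$$
By Chebyshev's inequality, it is within $\varepsilon W$ of its mean with probability at least $0.99$.

**Step 3: Requests.** By downward induction, $\eta_k$ is needed only on $X_{t-k+1}$. Evaluating $\phi_x$, evaluating $K$, and following the threads use only cubes near these leaves. Computing $p$ on such a cube uses its ancestors and their siblings, which are also near. Finally, $|X_t|\le(2^{O(\ell)})^{t+1}=2^{O(\ell^6)}$, and each leaf has $2^{O(T)}$ near cubes. This count holds for every outcome of the random choices. ∎

## One-Pass Sketch

### Proof of Lemma 10

There are $2^{O(\ell)}$ threads, and hence $2^{O(\ell t)}=2^{O(\ell^6)}$ addresses. For a standard exponential $\mathsf e$, we have $\mathbb E\,\iota(\mathsf e)=O(L)$. By independence, $\mathbb EZ_\alpha(C)\le O(L)^{\ell^6}$ and $\mathbb EZ_2(Q)=L^{O(1)}$. As $Z_1$ and $Z_2$ are independent, the first claim follows.

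For a thread $\pi$ and a non-leaf cell $C$, the quantity
$$p(C)\min_{C'\text{ child cell of }C}\frac{\mathsf e_\pi(C')}{p(C')}$$
is a standard exponential, because $p$ is independent of the threads. There are $2^{O(L)}$ such quantities and original exponentials in all. So with probability at least $0.99$, every such quantity is $O(L)$ and the cap is never active.

On this event, a move of $\pi$ from $C$ to $C'$ satisfies
$$p(C')/\mathsf e_\pi(C')\ge p(C)/O(L).$$
By Lemma 6, every child cell satisfies $p(C')\ge p(C)(3L^2)^{-\ell}$.

Each $x\in X_k$ has an address $\alpha$ with at most $k$ stars such that the $i$-th step of the path to $x$ is the move of $\alpha_i$ whenever $\alpha_i\ne*$. This is clear for $k=0$. Suppose $C$ is a side cell of $x$ at depth $i$. Then an address for $\pi(C)$ consists of the first $i-1$ letters for $x$, a star, and $\pi$ repeated.

Multiplying the two inequalities along the path, every cell $C$ that contains a leaf of $X_t$ has an address with
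$$Z_\alpha(C)p(C)\ge p(\Omega)\cdot O(L)^{-\ell^6}(3L^2)^{-\ell t}=p(\Omega)\,2^{-O(\ell^6\log\ell)}.$$
A requested cube $Q$ lies at most $3T$ levels below such a cell. Thus $Z_1(Q)\ge Z_\alpha(C)$ and $p(Q)\ge p(C)(3L^2)^{-3T}$, which proves the second claim. ∎

### Proof of Theorem 11

**Step 1: Point estimates.** We use the count-median scheme of Cormode and Muthukrishnan (2005). Hash the coordinates of $v=(Z(Q)a(Q))_Q$ at random into $4k$ buckets, and store each bucket's sum. By Markov's inequality, a coordinate differs from its bucket's sum by more than $\|v\|_1/k$ with probability at most $1/4$. Medians over $O(L)$ repetitions therefore recover all coordinates to this accuracy with probability at least $0.99$.

With probability at least $0.99$, we have $\|v\|_1\le100D\|a\|_1$. Also $\|a\|_1\le T\Lambda(\Omega)\le Tp(\Omega)$. Taking $k=\lceil100DT/\delta\rceil$ gives estimates with
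$$|\hat a(Q)-a(Q)|\le\delta\,p(\Omega)/Z(Q)\quad\text{for all }Q.\tag{6}$$
With probability at least $0.99$, all multipliers are $2^{O(L)}=n^{O(1)}$. Otherwise we use the zero matrix. The entries are then bounded as Definition 1 requires.

**Step 2: Derived quantities.** For $Q$ of level $j$, the number $h(Q)$ is a known seminorm of the coefficients $a(P)$ with $P\subseteq Q$ and $j(P)=j^-$. Routing along vertical edges bounds this seminorm by $2\lambda2^T\sum_P|a(P)|$. Since $Z(P)\ge Z(Q)$, computing it from $\hat a$ incurs error at most $2^{O(T)}\delta p(\Omega)/Z(Q)$.

For $P\subseteq Q$, we have $Z(P)\ge Z_1(Q)/\mathsf e_i(P)$. Maxima and medians are 1-Lipschitz in the maximum norm. So computing $\Lambda'(Q)$ from $\hat a$ incurs error at most $2^{O(T)}\delta p(\Omega)/Z_1(Q)$.

Now use Lemma 10 and $\gamma(Q)\ge p(Q)/L^2$. On every requested cube, the errors in $a(Q)$, $h(Q)$ and $\Lambda'(Q)$ are at most $\delta'\gamma(Q)$, where $\delta'=2^{O(T)}DL^2\delta$.

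**Step 3: Exact simulation.** The decoder runs Algorithms 1 and 2 on $\hat a$, rounding each number when it is first needed. We compare this with the run on the true $a$ that uses the same randomness.

In the true run, each number and its mesh are determined before its offset $\theta$ is examined. The probability that a perturbation of size $\delta'\gamma$ could change this rounding is therefore at most $2\delta'$. For $p(\Omega)$, the corresponding probability is $O(\delta')$.

The true run performs at most $2^{O(\ell^6)}$ roundings. We can thus choose $\delta=2^{-O(\ell^6\log\ell)}$ so that, with probability at least $0.99$, none of them can change. By induction over the roundings, the two runs then coincide.

The failure probabilities are $0.03$ for Lemma 6 and (3), $0.02$ for Theorem 9, $0.01$ for Lemma 10, and $0.04$ in this proof. Hence the output lies in $(1\pm1000\varepsilon)W$ with probability at least $0.9$. If all estimates $\hat a$ vanish, the decoder returns 0, which handles $\mu=0$.

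Replace $\varepsilon$ by $\varepsilon/1000$. The size of the sketch is
$$O(kL)=2^{O(\ell^6\log\ell)}=\exp\big(O(\log^{6/7}n\,\log\log n)\big).\qquad∎$$
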